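# On Simplest Ensembles of Reducts: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ślęzak's theorem that finding the simplest ensemble of complementary embedded ∂-decision reducts is NP-hard. If every object has its own decision value, then intersecting generalized decisions amounts to taking the union of attribute subsets, and the theorem follows directly from the hardness of set cover. Small changes to the argument handle consistent binary decision systems and, separately, ensembles with a fixed number of non-empty components.

**Keywords:** Rough sets · Generalized decisions · Ensembles of reducts · Set cover

## 1 Introduction

A generalized decision lists the decision values that remain possible for an object when only some of its attributes are known [1]. Ślęzak [2] studied ensembles of attribute subsets whose generalized decisions intersect to those given by all attributes, and proved that the simplest such ensemble is NP-hard to find. His proof, the only earlier one known to us, builds a system in which every ensemble must contain a classical reduct. In this paper, we let the decision be the name of the object. Generalized decisions then become indiscernibility classes, and no statement about reducts is needed.

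Section 2 recalls the definitions. Section 3 proves the theorem and compares the argument with earlier work. Section 4 treats two restricted versions of the problem, which the main proof does not use. Section 5 concludes the paper.

## 2 Generalized Decisions and Ensembles

A decision system $\mathbb{A}=(U,A\cup D)$ consists of a finite set of objects $U$ and finite sets $A$ and $D$ of conditional and decision attributes, which are functions on $U$. We write $D(u)$ for the vector of decision values of $u$. For $B\subseteq A$, the indiscernibility class $[u]_B$ is the set of objects that agree with $u$ on all attributes in $B$. The following notions correspond to Definitions 1, 9 and 10 in [2].

**Definition 1.** *The generalized decision of $u\in U$ with respect to $B\subseteq A$ is $\partial_B(u)=\{D(u'):u'\in[u]_B\}$.*

**Definition 2.** *A sequence $B_1,\dots,B_m\subseteq A$ is an ensemble of complementary embedded ∂-decision reducts (briefly, an ensemble) if*

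$$\forall_{u\in U}\quad \bigcap_{i=1}^m\partial_{B_i}(u)=\partial_A(u) \tag{1}$$

*and (1) fails whenever a component $B_i$ is replaced by one of its proper subsets.*

**Definition 3.** *The profile of an ensemble is the sequence of the numbers $|B_i|$, sorted in non-increasing order and padded with zeros. One ensemble is simpler than another if its profile is lexicographically smaller. An ensemble is simplest if no ensemble, of any length, is simpler.*

An analogous optimization problem for ensembles of decision bireducts was later studied in [3].

## 3 Hardness of Attribute Decomposition

We use one external result, the NP-hardness of the minimum set cover problem [4]. Its input is a family $\mathcal S$ of non-empty sets with union $X=\{1,\dots,n\}$. A *cover* is a subfamily with union $X$, and the task is to find a cover with the fewest members.

**Theorem 1.** [2, Theorem 4] *It is NP-hard to find a simplest ensemble for a given decision system.*

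*Proof.* Given $\mathcal S$, take $U=\{0,1,\dots,n\}$, $A=\mathcal S$ and $D=\{d\}$, where

$$d(u)=u,\qquad a(u)=\begin{cases}u&\text{if }u\in a,\\ 0&\text{otherwise}\end{cases}\qquad(a\in\mathcal S).$$

This table is built in polynomial time. Since $d(u)=u$, for any $B_1,\dots,B_m\subseteq A$ with union $B$ we have

$$\bigcap_{i}\partial_{B_i}(u)=\bigcap_i[u]_{B_i}=[u]_B. \tag{2}$$

An object covered by $B$ is alone in its class, and all other objects form the class of $0$. In particular $\partial_A(u)=\{u\}$, and *(1) holds if and only if $B$ is a cover.*

Let $\{a_1,\dots,a_k\}$ be a minimum cover. Then $\{a_1\},\dots,\{a_k\}$ is an ensemble, because emptying a component leaves too few sets for a cover. Its profile consists of $k$ ones followed by zeros. Hence a simplest ensemble has at most $k$ non-empty components, all of them singletons. Its union is a cover with at most $k$ members, that is, a minimum cover. ∎

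The proof in [2] is also brief, but it rests on two claims whose verification is left to the reader. For a table derived from a graph, following [5,6], one shows that dominating sets are exactly the attribute subsets which preserve all generalized decisions. One then shows that every ensemble has a component which is a minimal such subset. The second claim is a special property of that table, and it is what links ensembles to single subsets.

Above, this link is the identity (2), which holds for any conditional attributes. The only thing left to check about the table is which rows coincide. We use neither reducts nor superreducts, and we never use the minimality of the components of the ensemble that is returned.

The encoding of covers is not new. Reductions from covering problems with an all-zero row are standard for reducts [2,7], and tables whose $u$-th row contains only $0$ and $u$ are used in database theory to realize prescribed keys and dependencies [8,9]. Our contribution is the choice $d(u)=u$, together with the splitting into singletons.

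These two steps apply to any table with distinct rows. After the row number is appended as the decision, (2) shows that (1) holds exactly when the union of the components discerns all objects. The second paragraph of the proof then shows that the union of a simplest ensemble is a smallest such set of attributes. Thus the NP-hard minimum test set problem [10, SP6] is a special case of the ensemble problem, and a reader who starts from it can omit the encoding of covers altogether.

## 4 Binary Systems and Fixed-Length Ensembles

The systems constructed in [2] are binary and consistent, the latter meaning that every $\partial_A(u)$ is a singleton. Theorem 1 does not ask for these properties, but splitting into singletons works under them as well.

**Proposition 1.** *Finding a simplest ensemble is NP-hard for consistent systems with binary conditional attributes and one binary decision, even if all components of simplest ensembles are promised to have at most one attribute.*

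*Proof.* We may assume that $X\notin\mathcal S$, since otherwise the set cover instance is trivial. Take $U=X\times\{0,1\}$ and $d(x,j)=j$. Let $A$ consist of the sets $S\times\{j\}$ for $S\in\mathcal S$ and $j\in\{0,1\}$, regarded as characteristic functions on $U$.

Each $a\in A$ lies within one decision class, while $U\setminus a$ meets both. So $\partial_{\{a\}}(u)$ equals $\{d(u)\}$ for $u\in a$ and $\{0,1\}$ otherwise. Also $\partial_\emptyset(u)=\{0,1\}$. Every object belongs to some $a\in A$, so $\partial_A(u)=\{d(u)\}$. Therefore subsets with at most one attribute each satisfy (1) if and only if their union is a cover of $U$.

The second paragraph of the proof of Theorem 1 uses this equivalence only for such subsets. It shows that the non-empty components of a simplest ensemble are singletons whose union is a minimum cover of $U$. The members of that cover which lie in $X\times\{0\}$ give a minimum cover of $X$. ∎

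Section 8 of [2] considers splitting an attribute set into two non-empty components and states, without proof, that the corresponding problem is NP-hard. For the order of Definition 3, this is the case $m=2$ of the following fact.

**Proposition 2.** *Fix $m\ge1$. Given a system that has an ensemble with exactly $m$ components, all non-empty, it is NP-hard to find a simplest one among such ensembles.*

*Proof.* Add $m$ new elements to $X$ and their singletons to $\mathcal S$. This adds the same $m$ sets to every cover, so we may assume that the minimum cover size $k$ is at least $m$. Consider the system from the proof of Theorem 1. Every partition of a minimum cover into $m$ non-empty parts is an ensemble, because shrinking a part leaves fewer than $k$ sets.

Let $B_1,\dots,B_m$ be simplest among ensembles with $m$ non-empty components, and suppose that $\sum_i|B_i|>k$. Choose integers $1\le c_i\le|B_i|$ with sum $k$, and partition a minimum cover into parts of these sizes. For each $j$, the $j$-th largest $c_i$ is at most the $j$-th largest $|B_i|$. The sums differ, so the new ensemble is simpler, which is a contradiction. Hence $\bigcup_iB_i$ is a cover with at most $k$ members, that is, a minimum cover. ∎

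## 5 Conclusions and Future Directions

We derived the hardness of the simplest ensemble problem from the fact that indiscernibility classes turn unions of attribute subsets into intersections. The reduction in [2] places the difficulty in the size of the largest component. Ours shows that minimizing the number of components is hard even when that size is one.

Identity (2) also suggests a question. When the decision identifies objects, a component can always be split into singletons without violating (1). For coarser decisions this may fail, and it would be useful to know which properties of decision classes still guarantee ensembles with small components.
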